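\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Closed-loop Tikhonov regularization of accelerated gradient methods:
exponential convergence to the minimum norm minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For convex minimization in a Hilbert space, we study Nesterov's dynamic with a Tikhonov term whose coefficient is set by a feedback from the trajectory. The existence of such a closed loop was left open by Attouch, Chbani and Riahi. For every smooth convex function with a minimizer, the values converge as $o(1/t^2)$, the gradients as $o(1/t)$, and the trajectory converges strongly to the minimum norm minimizer. If the function has quadratic growth with constant $\mu$, and this minimizer is nondegenerate with margin $\sigma$, the whole trajectory converges to it as $\exp(-c\sigma\sqrt\mu\,t)$. The feedback knows neither constant. The solution set need not be affine: every convex piecewise linear-quadratic problem is covered, for almost every center of regularization outside the solution set. The same results hold for an explicit forward-backward algorithm, and no gradient method has a better exponent, up to an absolute constant. By contrast, we show that coefficients prescribed in advance cannot give a power of $t$ better than $t^{-2}$, and that no feedback gives exponential convergence for the steepest descent.
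\end{abstract}

\section{Introduction}

Let $\cH$ be a real Hilbert space. Except in Section \ref{sec:nonsmooth}, where a nonsmooth term is allowed, the function to be minimized satisfies
\[
(\mathcal A)\quad
\begin{cases}
(1)\ \ f:\cH\to\R \text{ is convex and differentiable, and } \nabla f \text{ is Lipschitz on bounded sets};\\
(2)\ \ S:=\argmin f\neq\emptyset .
\end{cases}
\]
We write $x^*$ for the point of $S$ closest to the origin, $R=\|x^*\|$ and $f^*=\min f$. To find $x^*$ we use the inertial system
\begin{equation}\label{eq:main}
\ddot x(t)+\gamma(t)\dot x(t)+\nabla f(x(t))+\e(t)x(t)=0 .
\end{equation}
For a related system, with implicit Hessian damping and a Tikhonov coefficient of order $t^{-2}$, Attouch, Chbani and Riahi \cite{ACR} obtained three properties at once: $f(x(t))-f^*=\mathcal O(t^{-2})$, $\|\nabla f(x(t))\|=\mathcal O(t^{-1})$, and strong convergence to $x^*$. They asked whether the coefficient can instead be chosen in closed loop, from the state of the system.

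This question governs the speed at which $x^*$ can be reached. A coefficient fixed in advance must decay slowly enough to correct the worst possible drift along $S$, and the resulting bias is then paid on every problem. Even for $f(x)=\frac12(x-1)^2$, the error is essentially no better than $t^{-2}$ (Proposition \ref{prop:open}). We construct a feedback which keeps the three properties for all convex functions and removes this limit. It does so even on problems where the Tikhonov term is needed to select the right minimizer.

\subsection{Presentation of the results}

\subsubsection{The closed-loop system}

A \emph{run} from $a\in\cH$, with coefficient $\e>0$ and length $T$, is the solution on $[0,T]$ of
\begin{equation}\label{eq:run}
\ddot x(s)+\frac3s\dot x(s)+\nabla f(x(s))+\e x(s)=0,\qquad x(0)=a,\quad \dot x(0)=0 .
\end{equation}
Its \emph{displacement} is
\[
\Delta=\max_{0\le s\le T}\|z(s)-a\|,\qquad\text{where } z(s)=x(s)+\frac s2\dot x(s).
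\]
Set $\e_T=512/T^2$ and $s_\e=j_1/\sqrt\e$, where $j_1=3.83\ldots$ is the first positive zero of the Bessel function $J_1$. The trajectory $t\mapsto x(t)$ is a succession of runs, each starting where the previous one ends. It solves \eqref{eq:main} with restarts, and is governed by the following rule.

\medskip
\noindent\textbf{System (CL).} Start from any $x_0\in\cH$, with $T=32$, $\tau=1$, $\e=\e_T$. Repeat this cycle.
\begin{enumerate}
\item \emph{Probe.} From the current point $a$, make a run of length $T$. Let $M=\Delta/\e$.
\item \emph{Feedback.} If $M>\tau^2\|a\|$, double $\tau$. If $\tau$ has just been doubled, or if $M>T\|a\|$, make a \emph{reset}: set $\e=\e_T$, make a run of length $s_\e$, then a run of length $T$.
\item \emph{Descent.} Repeat $T/\tau$ times: divide $\e$ by $4$, then make a run of length $\tau$.
\item Double $T$.
\end{enumerate}
The rule uses no constant attached to $f$, and no value of $f$.

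\subsubsection{General convex functions}

Under $(\mathcal A)$ alone, Theorem \ref{thm:general} gives:

$\bullet$ fast convergence of the values, $f(x(t))-f^*=o(1/t^2)$;

$\bullet$ fast convergence of the gradients, $\|\nabla f(x(t))\|=o(1/t)$;

$\bullet$ strong convergence of $x(t)$ to $x^*$.

\subsubsection{Exponential convergence}

Let $D=\max\{\|x_0-x^*\|,\,2R\}$. We say that $(\mathcal B)$ holds if $x^*\ne0$ and there are $\mu,\sigma\in\,]0,1]$ and a closed subspace $V$, with orthogonal projection $P_V$, such that
\[
(\mathcal B)\quad
\begin{cases}
(1)\ \ f(x)-f^*\ge\frac\mu2\dist(x,S)^2 &\text{if } \|x-x^*\|\le D;\\
(2)\ \ \nabla f(x)\in V &\text{if } \|x-x^*\|\le\sigma R;\\
(3)\ \ \langle x^*,y-x^*\rangle\ge\sigma R\,\|P_V(y-x^*)\| &\text{if } y\in S .
\end{cases}
\]
By (2), $f$ is constant in the directions of $V^\perp$ near $x^*$. Condition (3) is strict complementarity for the projection of the origin onto $S$.

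Under quadratic growth, (2) and (3) hold with $\sigma=1$ when the minimizer is unique ($V=\cH$), and for least squares $\frac12\|Bx-b\|^2$ ($V=(\ker B)^\perp$). More importantly, $(\mathcal B)$ holds generically for piecewise linear-quadratic problems, whose solution sets are general polyhedra (Corollary \ref{cor:plq}).

Under $(\mathcal B)$, with $x_0=0$, Theorem \ref{thm:exp} gives an absolute constant $c>0$ such that
\[
\|x(t)-x^*\|\le 5R\,e^{-c\,\sigma\sqrt\mu\;t}\qquad\text{for all large } t .
\]
Theorem \ref{thm:uniform} is a nonasymptotic version, for the output of a variant of (CL). Theorem \ref{thm:algo} transfers these results to an algorithm with one gradient evaluation per step. Theorem \ref{thm:lower} shows that the exponent $\sigma\sqrt\mu$ is optimal.

\subsubsection{Comments}

The exponential rate has three sources.

First, near $x^*$ the component of the trajectory in $V^\perp$ is a linear oscillator which does not depend on $f$. It vanishes at the known time $s_\e$. Restarting at that instant cancels it \emph{exactly}, although $V$ is unknown. This requires inertia: for the steepest descent, no choice of $\e(\cdot)$ gives exponential convergence (Proposition \ref{prop:first}).

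Second, inside $V$ the Tikhonov force presses the trajectory into a corner of $S$. It keeps doing so while $\e$ decreases geometrically.

Third, the system cannot know whether it has entered this regime. The probe tests it, by checking whether the point still drifts under the Tikhonov force.

The feedback has a memory, made of a few scalars and the last restart point. A continuous law without memory cannot work from all initial states (Proposition \ref{prop:static}). We have not tried to optimize the numerical constants.

\subsection{Historical perspective}

Slow decay of $\e(\cdot)$ is the basic hypothesis in the work of Attouch and Cominetti \cite{AC} and of Cominetti, Peypouquet and Sorin \cite{CPS} on the steepest descent, and of Attouch and Czarnecki \cite{ACz} on the heavy ball. The coupling with the dynamic of Su, Boyd and Cand\`es \cite{SBC} was studied in \cite{ACR18,AL}, and explicit algorithms in \cite{AHN}. For the critical coefficient $c/t^2$, strong convergence is the subject of \cite{ACR} and of the recent papers \cite{LX,Shehu,Ball}. Under error bounds, rates are known for accelerated bilevel methods \cite{MST} and for Halpern iterations \cite{BGBS}. These works prescribe the coefficient, and their rates are polynomial.

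Feedback has been used for the damping \cite{ABC} and for the time scaling \cite{ABN,LJ}. Restarts \cite{OC,SBC,RA} and adaptive regularization with a moving center \cite{IF} give linear rates under strong convexity or quadratic growth, but they do not select a minimizer. For linear programs, a small fixed Tikhonov term is exact \cite{MM,FT}. This never happens for a differentiable $f$ with $x^*\neq0$. Dykstra's method projects onto a polyhedron at a linear rate \cite{DH}, but it needs the list of constraints. We know of no earlier gradient method that finds $x^*$ for every convex function and converges linearly under $(\mathcal B)$.

We borrow the Lyapunov function of a run from \cite{SBC,BT}. Lemma \ref{lem:run}(iv) is a variant of the case distinction used in \cite{ACz,ACR18}. Geometric decrease of a regularization parameter is familiar from homotopy methods \cite{XZ}. Exact cancellation of a mode (deadbeat control), and raising a gain when a test fails, are standard ideas in control theory.

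\section{Nesterov's dynamic with a fixed Tikhonov coefficient}

\subsection{A neighborhood of the viscosity curve}

Let $\varphi_\e=f+\frac\e2\|\cdot\|^2$, and let $x_\e$ be its minimizer. We have
\begin{align}
\varphi_\e(x)-\varphi_\e(x_\e)&\ge\frac\e2\|x-x_\e\|^2,\label{eq:sc}\\
\varphi_\e(x)-\varphi_\e(x^*)&=f(x)-f^*+\e\langle x^*,x-x^*\rangle+\frac\e2\|x-x^*\|^2 .\label{eq:id}
\end{align}
Define
\[
\rho(\e)=\sup\{\|x-x^*\| : \varphi_\e(x)\le\varphi_\e(x^*)\}.
\]
In particular, $\|x_\e-x^*\|\le\rho(\e)$. The next lemma follows from classical arguments.

\begin{lemma}\label{lem:rho}
(i) The function $\rho$ is nondecreasing, $\rho\le2R$, and $\rho(\e)\to0$ as $\e\to0$.

(ii) Let $p\ge2$. If $f(x)-f^*\ge\frac\mu2\dist(x,S)^p$ whenever $\|x-x^*\|\le2R$, then $\rho(\e)=\mathcal O(\e^{1/(2p-2)})$. For $p=2$, we have $\rho(\e)\le R\sqrt{\e/\mu}$.
\end{lemma}

\begin{proof}
(i) The condition $\varphi_\e(x)\le\varphi_\e(x^*)$ reads $0\le f(x)-f^*\le\frac\e2(R^2-\|x\|^2)$. It forces $\|x\|\le R$, and it becomes weaker as $\e$ increases. Suppose that $x_n$ satisfies it with $\e_n\to0$. Each weak cluster point of $(x_n)$ lies in $S$ and has norm at most $R$, so it equals $x^*$. Hence $\|x_n-x^*\|^2\le2R^2-2\langle x_n,x^*\rangle\to0$.

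(ii) Let $\varphi_\e(x)\le\varphi_\e(x^*)$ and $d=\dist(x,S)$. Since $\langle x^*,y-x^*\rangle\ge0$ on $S$, we have $\langle x^*,x-x^*\rangle\ge-Rd$. By \eqref{eq:id},
\[
\frac\mu2d^p+\frac\e2\|x-x^*\|^2\le\e Rd .
\]
So $d^{p-1}\le2\e R/\mu$ and $\|x-x^*\|^2\le2Rd$. For $p=2$, use $\e Rd-\frac\mu2d^2\le\e^2R^2/(2\mu)$.
\end{proof}

\subsection{Lyapunov analysis of a run}

Equation \eqref{eq:run} is equivalent to $x(s)=a-\int_0^s\frac r2(1-r^2/s^2)\nabla\varphi_\e(x(r))\,dr$. The contraction principle gives a unique local solution. It is global by estimate (iii) below.

\begin{lemma}\label{lem:run}
Consider a run from $a$ to $b$, with coefficient $\e$, length $T$ and displacement $\Delta$.
\begin{itemize}
\item[(i)] For every $y\in\cH$,
\begin{align}
\varphi_\e(b)-\varphi_\e(y)&\le\frac4{T^2}\|a-y\|^2,\label{eq:apriori}\\
\varphi_\e(b)-\varphi_\e(y)&\le\frac{8\Delta}{T^2}\|a-y\| .\label{eq:apost}
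\end{align}
\item[(ii)] $\|b-a\|\le\Delta\le2\|a-x_\e\|$.
\item[(iii)] $\varphi_\e(x(s))+\frac12\|\dot x(s)\|^2\le\varphi_\e(a)$ for all $s$.
\item[(iv)] Let $r\ge\|a-x^*\|$. Suppose that every point of the run at which $\varphi_\e<\varphi_\e(x^*)$ is within distance $r$ of $x^*$. Then the whole run is within distance $r$ of $x^*$. One can always take $r=\max\{\|a-x^*\|,\rho(\e)\}$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\dot z=-\frac s2\nabla\varphi_\e(x)$. With $A(s)=s^2/4$, convexity gives
\[
\frac d{ds}\Big[A\big(\varphi_\e(x)-\varphi_\e(y)\big)+\frac12\|z-y\|^2\Big]
=\frac s2\big[\varphi_\e(x)-\varphi_\e(y)-\langle\nabla\varphi_\e(x),x-y\rangle\big]\le0 .
\]
Therefore
\begin{equation}\label{eq:lyap}
A(s)\big(\varphi_\e(x(s))-\varphi_\e(y)\big)\le\frac12\|a-y\|^2-\frac12\|z(s)-y\|^2 .
\end{equation}
The right-hand side is at most $\frac12\|a-y\|^2$, and at most $\langle a-z(s),a-y\rangle$. Since $A(T)\ge T^2/8$, this proves (i).

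The relation $\frac d{ds}(s^2x)=2sz$ shows that $b$ is an average of the points $z(s)$. Taking $y=x_\e$ in \eqref{eq:lyap} gives $\|z(s)-x_\e\|\le\|a-x_\e\|$. These two facts prove (ii).

The left-hand side of (iii) has derivative $-\frac3s\|\dot x\|^2$.

For (iv), suppose that $\|x(s)-x^*\|>r$. Then $\varphi_\e(x(s))\ge\varphi_\e(x^*)$, so $\|z(s)-x^*\|\le r$ by \eqref{eq:lyap}. Hence
\[
\frac d{ds}\|x-x^*\|^2=\frac4s\langle z-x,x-x^*\rangle<0
\]
at every such $s$. The distance starts at or below $r$, so it cannot exceed $r$.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $V$ be a closed subspace and $Q=I-P_V$. If $\nabla f\in V$ along a run, then $Qx(s)=\pi_\e(s)\,Qa$, where the real function $\pi_\e$ depends only on $\e$ and satisfies
\[
|\pi_\e(s)-1|\le s\sqrt\e,\qquad \pi_\e(s_\e)=0 .
\]
\end{lemma}

\begin{proof}
The function $Qx$ solves \eqref{eq:run} with $f=0$. Hence $\pi_\e(s)=2J_1(s\sqrt\e)/(s\sqrt\e)$. Lemma \ref{lem:run}(iii), applied with $f=0$, gives $|\dot\pi_\e|\le\sqrt\e$.
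\end{proof}

\section{Passing from a single run to the closed-loop system}\label{sec:closed}

We label each cycle by its value of $T$. The \emph{period} $T$ is the time interval from the end of the probe of cycle $T$ to the end of the next probe. The following facts come directly from the definition of (CL).
\begin{itemize}
\item[(a)] At the first probe, $T/\tau=32$. From one probe to the next, this ratio is unchanged if $\tau$ is doubled, and it doubles otherwise. In particular, $\tau\le T/16$ at all times.
\item[(b)] Every run of cycle $T$ has $\e\le\e_T$. For $T\ge64$, the probe follows a descent of $T/(2\tau)$ runs, so its coefficient satisfies
\begin{equation}\label{eq:eps}
\e\le2048\,T^{-2}\,2^{-T/\tau}.
\end{equation}
The coefficients of the runs of period $T$ add up to at most $3\e_T$.
\item[(c)] Since $s_{\e_T}\le T$, cycle $T$ lasts at most $4T$. So $t\le10T$ during period $T$. The periods cover $[32,+\infty[$.
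\end{itemize}

\subsection{General convex functions}

\begin{theorem}\label{thm:general}
Assume $(\mathcal A)$, and let $x(\cdot)$ be the trajectory of (CL). Then:
\begin{itemize}
\item[(i)] $\|x(t)-x^*\|\le D$ for all $t$, and $x(t)$ converges strongly to $x^*$.
\item[(ii)] $f(x(t))-f^*\le CD^2/t^2$ for $t\ge32$, where $C$ is an absolute constant. Moreover, $f(x(t))-f^*=o(1/t^2)$.
\item[(iii)] $\|\nabla f(x(t))\|=o(1/t)$.
\item[(iv)] Under the growth condition of Lemma \ref{lem:rho}(ii), $\|x(t)-x^*\|=\mathcal O(t^{-1/(p-1)})$. If $p=2$ and $\mu\le1$, then from the beginning of cycle $T$ onwards,
\begin{equation}\label{eq:global}
\|x(t)-x^*\|\le\frac{256\,D}{T\sqrt\mu}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $e_T$ be the distance to $x^*$ at the beginning of cycle $T$. Set $\rho_T=\rho(\e_T)$ and $r_T=\max\{e_T,\rho_T\}$. By (b) and Lemma \ref{lem:run}(iv), the trajectory stays within distance $r_T$ of $x^*$ from that time onwards. In particular, $r_T\le D$ and $\|x(t)\|\le2D$.

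We claim that cycle $T$ contains a run, from $a$ to $b$ with coefficient $\e$, such that
\begin{equation}\label{eq:good}
\|b-x_\e\|\le\frac18\|a-x_\e\|+\frac{64D}T .
\end{equation}
If there is a reset, take its second run. By \eqref{eq:sc} and \eqref{eq:apriori},
\[
\|b-x_\e\|^2\le\frac8{\e_TT^2}\|a-x_\e\|^2=\frac1{64}\|a-x_\e\|^2 .
\]
If there is no reset, take the probe. It satisfies $\Delta\le2D\e T$. So \eqref{eq:sc} and \eqref{eq:apost} give $\|b-x_\e\|^2\le\frac{32D}T\|a-x_\e\|$, and \eqref{eq:good} follows from $\sqrt{uv}\le u/8+2v$.

Now use $\|x_\e-x^*\|\le\rho_T$, $\|a-x^*\|\le e_T+\rho_T$ and $e_{2T}\le\max\{\|b-x^*\|,\rho_T\}$. We obtain
\begin{equation}\label{eq:rec}
e_{2T}\le\frac18e_T+2\rho_T+\frac{64D}T .
\end{equation}
Since $\rho_T\to0$, it follows that $e_T\to0$ and $r_T\to0$.

(ii) At the end of the probe of cycle $T$, \eqref{eq:id} and \eqref{eq:apriori} give $f-f^*\le\e_TRr_T+4r_T^2/T^2$. During a later run, started from $a$, Lemma \ref{lem:run}(iii) gives
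\[
f(x)-f(a)\le\frac\e2\big(\|a\|^2-\|x\|^2\big)\le4\e Dr_T .
\]
We add these bounds over period $T$, and use (b) and (c). Throughout this period, $f(x(t))-f^*\le CDr_T/t^2$. This proves both assertions.

(iii) Let $L$ be a Lipschitz constant of $\nabla f$ on the ball of center $x^*$ and radius $2D$. The point $x(t)-\nabla f(x(t))/L$ lies in this ball. The descent lemma then gives $\|\nabla f(x(t))\|^2\le2L(f(x(t))-f^*)$.

(iv) The first assertion follows from \eqref{eq:rec} and $\rho_T=\mathcal O(T^{-1/(p-1)})$. For $p=2$, we have $\rho_T\le12D/(T\sqrt\mu)$. If $e_T\le256D/(T\sqrt\mu)$, then \eqref{eq:rec} gives $e_{2T}\le120D/(T\sqrt\mu)$. Since $e_{32}\le D$, estimate \eqref{eq:global} follows by induction.
\end{proof}

\subsection{Exponential convergence}

Assume $(\mathcal B)$, and set
\begin{equation}\label{eq:const}
\tau_*=\frac{768\,D}{\sigma\sqrt\mu\,R},\qquad K=\frac{D^2}{\sigma\mu R},\qquad\text{so that}\quad \tau_*^2=768^2\,\frac K{\sigma R}.
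\end{equation}
When $x_0=0$, we have $\tau_*=1536/(\sigma\sqrt\mu)$.

\begin{theorem}\label{thm:exp}
Assume $(\mathcal A)$ and $(\mathcal B)$. Then (CL) makes only finitely many resets, and
\[
\|x(t)-x^*\|\le5R\;2^{-t/(20\tau_*)}\qquad\text{for all sufficiently large } t .
\]
\end{theorem}

The proof rests on three lemmas. We first record what happens in the cycles $T\ge\tau_*$. By \eqref{eq:global}, the trajectory stays within distance $\sigma R/3$ of $x^*$, so Lemma \ref{lem:flat} applies. Thus
\begin{equation}\label{eq:inV}
\text{a run started in $V$ stays in $V$, and the first run of a reset ends in $V$.}
\end{equation}
For the coefficients used in these cycles, we also have $\|x_\e-x^*\|\le\rho(\e)\le\sigma R/3$. Hence $x_\e=-\nabla f(x_\e)/\e$ belongs to $V$. Letting $\e\to0$ gives $x^*\in V$.

\begin{lemma}\label{lem:sharp}
For all $\e>0$ and all $x\in V$ with $\|x-x^*\|\le D$,
\begin{equation}\label{eq:sharp}
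\varphi_\e(x)-\varphi_\e(x^*)\ge\e\sigma R\,\big(\|x-x^*\|-K\e\big).
\end{equation}
Consequently, in the cycles $T\ge\tau_*$, we have $\|x_\e-x^*\|\le K\e$, and a run from $a\in V$ stays within distance $\max\{\|a-x^*\|,K\e\}$ of $x^*$.
\end{lemma}

\begin{proof}
Let $y$ be the projection of $x$ onto $S$, and $d=\|x-y\|$. Since $x-x^*\in V$, condition $(\mathcal B)(3)$ gives
\[
\langle x^*,x-x^*\rangle\ge\sigma R\|P_V(y-x^*)\|-Rd\ge\sigma R\|x-x^*\|-2Rd .
\]
Insert this in \eqref{eq:id}, and use $(\mathcal B)(1)$ together with
\[
\frac\mu2d^2-2\e Rd\ge-\frac{2\e^2R^2}\mu\ge-\sigma RK\e^2 .
\]
This proves \eqref{eq:sharp}. The consequences follow by taking $x=x_\e$, and from Lemma \ref{lem:run}(iv).
\end{proof}

\begin{lemma}\label{lem:tau}
At all times, $\tau<2\tau_*$.
\end{lemma}

\begin{proof}
Initially $\tau<\tau_*$. Suppose that $\tau$ first becomes at least $\tau_*$ in some cycle. Then $\tau<2\tau_*$, this cycle contains a reset, and $T\ge\tau_*$ by (a). We show that $\tau$ is never doubled again.

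Call the state \emph{locked} if the current point $x$ and the current coefficient $\e$ satisfy $x\in V$ and $\|x-x^*\|\le2K\e$. For a run of length $s$ from $a\in V$ to $b$, estimates \eqref{eq:apriori} and \eqref{eq:sharp} give
\begin{equation}\label{eq:step}
\|b-x^*\|\le K\e+\frac{4\|a-x^*\|^2}{s^2\e\sigma R}.
\end{equation}

\emph{A reset locks the state.} Its second run starts from some $a\in V$, by \eqref{eq:inV}, and has $s^2\e=512$. By \eqref{eq:global}, $\|a-x^*\|^2\le128D^2\e/\mu$. So the last term of \eqref{eq:step} is at most $K\e$.

\emph{A descent keeps it locked.} After $\e$ has been divided by $4$, we have $\|a-x^*\|\le8K\e$. The last term of \eqref{eq:step} is then at most $256K^2\e/(\tau^2\sigma R)$. This is at most $K\e$, because $\tau\ge\tau_*$.

\emph{A probe keeps it locked and does not double $\tau$.} The first assertion follows from Lemma \ref{lem:sharp}. By Lemma \ref{lem:run}(ii), $\Delta\le2\|a-x_\e\|\le6K\e$. On the other hand, $\tau^2\|a\|\ge\frac23R\tau_*^2>6K$.

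The conclusion follows by induction on the cycles.
\end{proof}

The value of $\tau$ may stay below $\tau_*$, in which case the state need not be locked. The probe then supplies the estimate.

\begin{lemma}\label{lem:accept}
Consider the probe of a cycle $T\ge\tau_*$, from $a$ to $b$ with coefficient $\e$. Suppose that $a\in V$, that $T/\tau\ge6/\sqrt\sigma$, and that the probe does not double $\tau$. Then
\[
\max\{\|b-x^*\|,\,K\e\}\le5R\;2^{-T/\tau}.
\]
\end{lemma}

\begin{proof}
We have $\Delta\le\e\tau^2\|a\|\le2R\tau^2\e$. By \eqref{eq:apost}, \eqref{eq:sharp} and Lemma \ref{lem:run}(ii),
\[
\|b-x^*\|\le K\e+\frac{16\tau^2}{\sigma T^2}\|a-x^*\|\le K\e+\frac12\big(\|b-x^*\|+\Delta\big).
\]
Hence $\|b-x^*\|\le(2K+2R\tau^2)\e$. Now $K\le RT^2/768^2$ by \eqref{eq:const}, and $\tau\le T/32$ by (a). The result follows from \eqref{eq:eps}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
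By Lemma \ref{lem:tau}, $\tau$ is eventually constant. When $T\ge\tau^2$, a reset occurs only if $\tau$ is doubled. So there are finitely many resets.

Next, we show that the trajectory eventually lies in $V$. A cycle without reset lasts $2T$, and all its coefficients satisfy \eqref{eq:eps}. Therefore the series $\sum s\sqrt\e$, taken over all runs, with $s$ the length of the run, converges. Choose a cycle $T\ge\tau_*$ after the last reset, from which the remainder of this series is at most $\frac12$. Let $a$ be its starting point. By Lemma \ref{lem:flat}, at the end of every later run,
\[
\|Qx\|\ge\|Qa\|\prod(1-s\sqrt\e)\ge\frac12\|Qa\| .
\]
But $Qx(t)\to Qx^*=0$ by Theorem \ref{thm:general}. Hence $Qa=0$, and the trajectory stays in $V$ from then on.

Lemma \ref{lem:accept} thus applies to every sufficiently late probe. As $\e$ no longer increases, Lemma \ref{lem:sharp} extends its estimate to the whole period $T$. On this period, $T/\tau\ge t/(20\tau_*)$ by (c) and Lemma \ref{lem:tau}.
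\end{proof}

\subsection{A nonasymptotic estimate}

Theorem \ref{thm:exp} does not bound the time of the last reset, since a very small error in $V^\perp$ is detected only late. If one asks for a good output rather than a good trajectory, this difficulty disappears.

Let (CL$'$) be the system that makes a reset in every cycle, with the same rule for doubling $\tau$. Its output $\hat x(t)$ is the end point of the latest completed probe that did not double $\tau$.

\begin{theorem}\label{thm:uniform}
The trajectory of (CL$'$) satisfies Theorem \ref{thm:general}. If $(\mathcal B)$ holds, then
\[
\|\hat x(t)-x^*\|\le5R\;2^{-t/(40\tau_*)}\qquad\text{for all } t\ge80\,\tau_*^2 .
\]
\end{theorem}

\begin{proof}
The proofs of Theorem \ref{thm:general} and of Lemmas \ref{lem:sharp}--\ref{lem:accept} apply without change. At the latest completed probe, $T/\tau\ge t/(20\tau_*)>32$. By (a), some completed probe did not double $\tau$, and the latest such probe has
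\[
T/\tau\ge t/(40\tau_*)\ge2\tau_*\ge6/\sqrt\sigma .
\]
In particular, $T/2\ge\tau_*$. The reset of cycle $T/2$ has therefore brought the trajectory into $V$, by \eqref{eq:inV}. Lemma \ref{lem:accept} gives the result.
\end{proof}

\section{Nonsmooth case: an explicit algorithm}\label{sec:nonsmooth}

Let $f=h+\psi$, with $S\ne\emptyset$. Here $h$ is convex with $1$-Lipschitz gradient, and $\psi:\cH\to\R\cup\{+\infty\}$ is convex, proper and lower semicontinuous. For another Lipschitz constant $L$, divide $f$ by $L$; this replaces $\mu$ by $\mu/L$. Condition $(\mathcal B)(2)$ now means
\begin{equation}\label{eq:B2}
\nabla h(v)+\partial\psi(u)\subset V\qquad\text{if } \|u-x^*\|\le\sigma R \text{ and } \|v-x^*\|\le\sigma R .
\end{equation}

A run is now the method of Beck and Teboulle \cite{BT}, applied to $\varphi_\e$. Let $\theta_0=0$ and $\theta_k^2-\theta_k=\theta_{k-1}^2$, with $\theta_k\ge1$. For $k\ge1$ we have $\frac12\le\theta_k-\theta_{k-1}\le1$ and $\theta_k\ge\frac{k+1}2$. Set $\beta_1=0$, and $\beta_k=(\theta_{k-1}-1)/\theta_k$ for $k\ge2$. Starting from $u_{-1}=u_0=z_0=a$, compute
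\begin{equation}\label{eq:fista}
\begin{cases}
v_k=u_{k-1}+\beta_k(u_{k-1}-u_{k-2}),\\
u_k=\prox_{\psi/2}\big(v_k-\frac12(\nabla h(v_k)+\e v_k)\big),\\
z_k=u_{k-1}+\theta_k(u_k-u_{k-1}).
\end{cases}
\end{equation}
The length of a run is its number of steps, and $\Delta=\max_k\|z_k-a\|$.

The run of length $s_\e$ is replaced as follows. Let $(\pi_k)$ be the real sequence $(u_k)$ obtained with $h=\psi=0$ and $a=1$. Stop at the first $k$ such that $\pi_k\le0$. Replace $u_k$ by $\lambda u_k+(1-\lambda)u_{k-1}$, where $\lambda\in\,]0,1]$ solves $\lambda\pi_k+(1-\lambda)\pi_{k-1}=0$. The rules (CL) and (CL$'$) are otherwise unchanged.

\begin{theorem}\label{thm:algo}
Let $t$ be the total number of steps, and $x(t)$ the current iterate. Then Theorems \ref{thm:general}, \ref{thm:exp} and \ref{thm:uniform} hold for these algorithms, with Theorem \ref{thm:general}(iii) restricted to $\psi=0$.
\end{theorem}

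\begin{proof}
Lemma \ref{lem:rho} does not use differentiability, and \eqref{eq:B2} still gives $x_\e\in V$. So it suffices to check Lemmas \ref{lem:run} and \ref{lem:flat}, and the bound $s_{\e_T}\le T$.

\emph{Lemma \ref{lem:run}.} Since $\e\le1$, the basic inequality for a forward-backward step \cite[Lemma 2.3]{BT} reads
\[
\varphi_\e(u_k)-\varphi_\e(w)\le\|v_k-w\|^2-\|u_k-w\|^2\qquad\text{for all } w .
\]
Take $w=(1-\theta_k^{-1})u_{k-1}+\theta_k^{-1}y$, multiply by $\theta_k^2$, use convexity, and sum over $k$. This gives \eqref{eq:lyap}, with $A=\theta_k^2/2\ge k^2/8$, and hence (i). Since $u_k$ is a convex combination of $u_{k-1}$ and $z_k$, property (ii) follows as before, and (iv) follows by induction on $k$. Taking $w=u_{k-1}$ shows that $\varphi_\e(u_k)+\|u_k-u_{k-1}\|^2$ is nonincreasing, which is (iii).

For the interpolated end point, Section \ref{sec:closed} uses only the upper bounds on $\varphi_\e$ and on the distance to $x^*$. Both are preserved by convex combinations.

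\emph{Lemma \ref{lem:flat}.} The lemma is used when the points $u_k$ are within distance $\sigma R/3$ of $x^*$. The points $v_k$ are then within distance $\sigma R$. By \eqref{eq:B2}, $Qu_k=(1-\frac\e2)Qv_k$, and so $Qu_k=\pi_kQa$. In particular, the interpolated end point lies in $V$. Property (iii) for $f=0$ gives $|\pi_k-\pi_{k-1}|\le\sqrt\e$.

\emph{The sequence $(\pi_k)$ reaches $]-\infty,0]$ within $T$ steps when $\e=\e_T$.} Suppose that $\pi_k>0$ for all $k\le T$. Set $\delta_0=0$ and $\delta_k=\pi_{k-1}-\pi_k$. For $1\le k\le T$,
\[
\delta_k\ge\beta_k\delta_{k-1}+\frac\e2\pi_k,\qquad \beta_k\ge\max\Big\{0,\,1-\frac4{k+1}\Big\}.
\]
Thus $(\pi_k)$ decreases, and $\delta_k\ge\e k\pi_k/10$ by induction. Let $l=3T/4$, which is a multiple of $8$. For $l<k\le9l/8$, we have $\delta_k\ge(1-4/l)^{l/8}\delta_l\ge\delta_l/2$. Therefore
\[
\pi_l>\pi_l-\pi_{9l/8}\ge\frac{\e l^2}{160}\,\pi_l=\frac{288}{160}\,\pi_l ,
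\]
a contradiction.
\end{proof}

Centering the Tikhonov term at a point $c$, instead of the origin, amounts to a translation. Then $x^*$ becomes the projection of $c$ onto $S$. We write $N_S$ for the normal cone to $S$.

\begin{corollary}\label{cor:plq}
Let $\cH=\R^n$, and let $h$ and $\psi$ be piecewise linear-quadratic. Suppose that $c\notin S$ and that $c-x^*$ lies in the relative interior of $N_S(x^*)$. Then $(\mathcal B)$ holds, and the iterates of (CL) converge linearly to the projection of $c$ onto $S$. The condition is satisfied for Lebesgue almost every $c\notin S$.
\end{corollary}

The proof is in the Appendix. This class contains systems of linear inequalities, $f(x)=\frac12\|(Bx-b)_+\|^2$, and hence linear programs in primal-dual form. It also contains nonnegative least squares and the Lasso.

\section{Examples: the role of feedback and inertia, and optimality of the rate}

On $\R^2$, consider
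\[
f_0(x)=\tfrac12(1-x_1)_+^2+\tfrac12\big(\tfrac12-x_1-x_2\big)_+^2 .
\]
Here $x^*=(1,0)$, and $(\mathcal B)$ holds by Corollary \ref{cor:plq}. The second term pushes the trajectory away from the axis $x_2=0$, and only the Tikhonov term can bring it back.

\subsection{Coefficients prescribed in advance}

In \eqref{eq:main}, fix a damping $\gamma(t)\ge2/t$, a locally bounded $\e(t)\ge0$, and a locally finite (possibly empty) set of restart times, all independent of $f$. The trajectory starting at rest from the origin satisfies
\begin{equation}\label{eq:kernel}
x(t)=-\int_0^tk(t,s)\big(\nabla f(x(s))+\e(s)x(s)\big)\,ds,\qquad
k(t,s)=\int_s^{\min\{t,s^+\}}e^{-\int_s^r\gamma}\,dr .
\end{equation}
Here $s^+$ is the first restart time after $s$. The kernel is nondecreasing in $t$, and $0\le k(t,s)\le s$.

\begin{proposition}\label{prop:open}
Suppose that this trajectory converges to $x^*$ for every $f$ satisfying $(\mathcal A)$ in dimensions one and two. Then, for $f(x)=\frac12(x-1)^2$,
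\[
\int_0^\infty t\,|x(t)-1|\,dt=+\infty .
\]
\end{proposition}

\begin{proof}
Suppose that the integral is finite. By \eqref{eq:kernel}, $\int_0^tk(t,s)\e(s)x(s)\,ds$ is then bounded. Since $x(s)\to1$, monotone convergence gives $\int_0^\infty k(\infty,s)\e(s)\,ds<+\infty$. Choose $t_1$ such that the part of this integral over $[t_1,+\infty[$ is at most $\frac14$.

Now take $f=\eta f_0$, with $\eta>0$ small. By \eqref{eq:kernel}, $x_1=I+J-E_1$ and $x_2=J-E_2$, where
\[
I=\eta\int_0^tk\,(1-x_1)_+\,ds,\qquad J=\eta\int_0^tk\,(\tfrac12-x_1-x_2)_+\,ds,\qquad E_i=\int_0^tk\,\e x_i\,ds .
\]
The function $J$ is nondecreasing. Gronwall's lemma gives $x=\mathcal O(\eta)$ on $[0,t_1]$. Hence, with $C$ independent of $\eta$,
\[
|E_i(t)|\le C\eta+\frac14\sup_{[0,t]}|x_i| .
\]
Let $t_2$ be the first time at which $\max_i|x_i|=\frac1{10}$. Comparing the integrands gives $I(t_2)\le4J(t_2)$. So $\frac1{10}\le5J(t_2)+C\eta+\frac1{40}$, and $J(\infty)\ge\frac1{100}$ for small $\eta$.

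On the other hand, let $m=\sup|x_2|$. We have $m\le J(\infty)+C\eta+m/4$. Since $x_2\to0$, we also have $J(\infty)\le C\eta+m/4$. Together these give $J(\infty)\le2C\eta$, a contradiction for small $\eta$.
\end{proof}

\subsection{Feedback without inertia, or without memory}

\begin{proposition}\label{prop:first}
Let $\e(\cdot)\ge0$ be any locally integrable function, possibly chosen with full knowledge of $f_0$. The solution of $\dot x+\nabla f_0(x)+\e(t)x=0$, $x(0)=0$, satisfies $\int_0^\infty\|x(t)-x^*\|\,dt=+\infty$.
\end{proposition}

\begin{proof}
We have $x(t)=-\int_0^te^{-\int_s^t\e}\,\nabla f_0(x(s))\,ds$. The second coordinate of $-\nabla f_0$ is nonnegative, and positive at the origin. So if $\int_0^\infty\e<+\infty$, then $x_2$ is eventually bounded below by a positive constant, and the claim holds.

Suppose that $\int_0^\infty\e=+\infty$ and that $\|x-x^*\|$ is integrable. Then $\nabla f_0(x)$ is integrable, and $x(t)\to0$ by dominated convergence. As $x^*\ne0$, this is a contradiction.
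\end{proof}

\begin{proposition}\label{prop:static}
There are no continuous functions $\Gamma,E:\R^3\to\R$ such that, for every $f$ satisfying $(\mathcal A)$ on $\R$, all solutions of
\[
\ddot x+\Gamma(x,\dot x,f'(x))\,\dot x+f'(x)+E(x,\dot x,f'(x))\,x=0
\]
satisfy $(x(t),\dot x(t))\to(x^*,0)$.
\end{proposition}

\begin{proof}
If $E(1,0,0)=0$, then $x\equiv1$ is a solution for $f=0$, whereas $x^*=0$. Otherwise, take $f(x)=\frac12(x-1)^2$. Convergence to $(1,0)$ would give $\ddot x\to-E(1,0,0)\ne0$, which is impossible.
\end{proof}

\subsection{Optimality of the exponent}

The next example places Nesterov's worst quadratic function \cite[Section 2.1.4]{Nes} inside a second-order cone.

\begin{theorem}\label{thm:lower}
Let $0<\sigma\le\frac18$ and $0<\mu\le\frac12$. There is a convex function $f$ on $\ell^2\times\R$, with $1$-Lipschitz gradient, which satisfies $(\mathcal B)$ with these constants and has the following property. Every sequence with $x_0=0$ and $x_k\in\spn\{\nabla f(x_0),\dots,\nabla f(x_{k-1})\}$ satisfies
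\[
\|x_k-x^*\|\ge\sigma R\;e^{-17\,\sigma\sqrt\mu\;k}\qquad\text{for all } k .
\]
\end{theorem}

\begin{proof}
Set $\lambda=\sqrt{2\mu}\le1$, $\nu=4\sigma\lambda\le\frac12$ and $q=\frac{1-\nu}{1+\nu}\ge e^{-3\nu}$. On $\ell^2$, with the convention $\xi_0=0$, define
\[
(H\xi)_i=\frac{1-\nu^2}4(2\xi_i-\xi_{i-1}-\xi_{i+1})+\nu^2\xi_i .
\]
Then $\nu^2I\preceq H\preceq I$. Let $\xi^*$ be the positive multiple of $(q^i)_{i\ge1}$ with norm $2\sigma$. Only the first coordinate of $H\xi^*$ is nonzero. With $\mathcal C=\{(w,r):\|w\|\le r\}$, set
\[
f(\xi,s)=\tfrac12\dist\big((w,r),\mathcal C\big)^2,\qquad w=H^{1/2}(\xi-\xi^*),\quad r=\lambda(s-1).
\]
This function is convex, its gradient is $1$-Lipschitz, and $S=\{\|w\|\le r\}$.

We have $f\ge\frac14(\|w\|-r)_+^2$. One reaches $S$ by adding $(\|w\|-r)_+/\lambda$ to $s$. This proves $(\mathcal B)(1)$.

Let $x^*=(\xi^*,1)$ and $V=\ell^2\times\R$. For $y=(\xi,s)\in S$, we have $\|\xi-\xi^*\|\le(s-1)/(4\sigma)$. Hence
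\[
\langle x^*,y-x^*\rangle\ge\frac{s-1}2,\qquad
\sigma\|x^*\|\,\|y-x^*\|\le\frac{s-1}4\sqrt{(1+4\sigma^2)(1+16\sigma^2)}\le\frac{s-1}2 .
\]
So $x^*$ is the minimum norm minimizer, $R\le2$, and $(\mathcal B)$ holds.

The projection onto $\mathcal C$ multiplies $w$ by a scalar. Therefore $\nabla_\xi f$ is a multiple of $H(\xi-\xi^*)$. By induction, the $\ell^2$ component of $x_k$ is supported on the first $k$ coordinates. Thus $\|x_k-x^*\|\ge q^k\|\xi^*\|\ge2\sigma e^{-3\nu k}$, and $3\nu\le17\sigma\sqrt\mu$.
\end{proof}

For $\psi=0$ and $x_0=0$, the algorithm of Section \ref{sec:nonsmooth} uses only linear combinations of past gradients. Its exponent is therefore optimal among such methods, up to an absolute constant. Letting $\sigma\to0$ also shows that quadratic growth alone allows no linear rate depending only on $\mu$.

\section{Conclusion, perspective}

Slow decay of the Tikhonov coefficient is a constraint of open-loop methods, and not of minimum norm selection itself. One feedback retains the accelerated rates and the strong convergence for all convex functions. On nondegenerate problems, it reaches $x^*$ at the optimal exponential rate. Several questions remain open.

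a) Hypothesis $(\mathcal B)$ excludes degenerate projections onto polyhedra, and points where the boundary of $S$ is smoothly curved. There we obtain only the polynomial rates of Theorem \ref{thm:general}. A feedback acting on the center of the regularization, as well as on its coefficient, might do better.

b) We have a uniform exponential bound for the output of (CL$'$), and an asymptotic one for the whole trajectory of (CL). We do not know whether a scalar feedback, without knowledge of $\mu$ and $\sigma$, can give a uniform bound for the whole trajectory.

c) The exact cancellation in Lemma \ref{lem:flat} uses the isotropy of $\|x\|^2$. Other viscosity functions will need a different mechanism.

\section{Appendix}

\begin{proof}[Proof of Corollary \ref{cor:plq}]
Translate so that $c=0$. We use two known facts. The graph of the subdifferential of a convex piecewise linear-quadratic function is a finite union of polyhedra \cite[Proposition 12.30]{RW}. A multifunction with such a graph is locally upper Lipschitz at each point \cite{Rob}. In particular, $S$ is a polyhedron. Let $N=N_S(x^*)$ and $V=\spn N$.

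\emph{Condition (1).} Apply the second fact to $(\partial f)^{-1}$ at $0$. It gives $\kappa$ such that $\dist(x,S)\le\kappa\|g\|$ for all sufficiently small $g\in\partial f(x)$. After increasing $\kappa$, this holds for all $g\in\partial f(x)$ with $\|x-x^*\|\le D$. For such an $x$, the point $p=\prox_{\kappa f}(x)$ lies in the same ball. Hence $\dist(p,S)\le\|x-p\|$, and
\[
f(x)-f^*\ge\frac{\|x-p\|^2}\kappa\ge\frac{\dist(x,S)^2}{4\kappa}.
\]

\emph{Condition (2).} The functions $h-\langle\nabla h(x^*),\cdot\rangle$ and $\psi+\langle\nabla h(x^*),\cdot\rangle$ are both minimal at $x^*$, and their sum is $f$. So both are minimal on all of $S$. Let $\phi$ be either of them. To prove \eqref{eq:B2} for small $\sigma$, it suffices to show that $\partial\phi(x)\subset V$ for $x$ near $x^*$.

Since $S$ is a polyhedron, $x^*\pm w\in S$ for every small $w\in V^\perp$. Consequently, each $g^*\in\partial\phi(x^*)$ is orthogonal to $w$ and belongs to $\partial\phi(x^*\pm w)$.

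Projections of polyhedra are closed. So, for $x$ near $x^*$ and $g\in\partial\phi(x)$, the pair $(x,g)$ lies in a polyhedron of the graph which also contains some pair $(x^*,g^*)$. For $0<\lambda\le1$, it follows that $g^*+\lambda(g-g^*)\in\partial\phi(x^*+\lambda(x-x^*))$. Monotonicity, applied with the pairs $(x^*\pm w,g^*)$, gives
\[
|\langle g-g^*,w\rangle|\le\lambda\,\langle g-g^*,x-x^*\rangle .
\]
Letting $\lambda\to0$ yields $\langle g,w\rangle=0$. Hence $g\in V$.

\emph{Condition (3).} For small $\sigma$, we have $-x^*+\sigma Re\in N$ for every unit vector $e\in V$. Thus $\langle x^*,y-x^*\rangle\ge\sigma R\langle e,y-x^*\rangle$ for all $y\in S$. Take the supremum over $e$.

Finally, suppose that the relative interior condition fails for some center $c$. Then $c\in F+G$, where $F$ is a face of $S$ and $G$ is a proper face of the normal cone along $F$. There are finitely many such sets, and each has dimension less than $n$.
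\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AHN} S. Adly, V.T. Ho, H.N. Nguyen, Accelerated inertial gradient algorithms with vanishing Tikhonov regularization, arXiv:2601.23035 (2026).

\bibitem{ABC} H. Attouch, R.I. Bo\c t, E.R. Csetnek, Fast optimization via inertial dynamics with closed-loop damping, J. Eur. Math. Soc. 25 (2023).

\bibitem{ABN} H. Attouch, R.I. Bo\c t, D.-K. Nguyen, Fast convex optimization via closed-loop time scaling of gradient dynamics, arXiv preprint (2023).

\bibitem{ACR18} H. Attouch, Z. Chbani, H. Riahi, Combining fast inertial dynamics for convex optimization with Tikhonov regularization, J. Math. Anal. Appl. 457 (2018).

\bibitem{ACR} H. Attouch, Z. Chbani, H. Riahi, Accelerated gradient methods with strong convergence to the minimum norm minimizer: a dynamic approach combining time scaling, averaging, and Tikhonov regularization, arXiv:2211.10140 (2022).

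\bibitem{AC} H. Attouch, R. Cominetti, A dynamical approach to convex minimization coupling approximation with the steepest descent method, J. Differential Equations 128 (1996).

\bibitem{ACz} H. Attouch, M.-O. Czarnecki, Asymptotic control and stabilization of nonlinear oscillators with non-isolated equilibria, J. Differential Equations 179 (2002).

\bibitem{AL} H. Attouch, S.C. L\'aszl\'o, Convex optimization via inertial algorithms with vanishing Tikhonov regularization: fast convergence to the minimum norm solution, arXiv:2104.11987 (2021).

\bibitem{BGBS} P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under H\"older error bounds, arXiv:2601.14451 (2026).

\bibitem{BT} A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009).

\bibitem{CPS} R. Cominetti, J. Peypouquet, S. Sorin, Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization, J. Differential Equations 245 (2008).

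\bibitem{DH} F. Deutsch, H. Hundal, The rate of convergence of Dykstra's cyclic projections algorithm: the polyhedral case, Numer. Funct. Anal. Optim. 15 (1994).

\bibitem{FT} M.P. Friedlander, P. Tseng, Exact regularization of convex programs, SIAM J. Optim. 18 (2007).

\bibitem{IF} M. Ito, M. Fukuda, Nearly optimal first-order methods for convex optimization under gradient norm measure: an adaptive regularization approach, arXiv:1912.12004 (2019).

\bibitem{LX} H.-L. Li, Y.-B. Xiao, Fast rates and strong convergence of Tikhonov-regularized mixed-order primal-dual dynamics for linearly constrained optimization without eventual ball conditions, arXiv:2609.06420 (2026).

\bibitem{LJ} T. Lin, M.I. Jordan, A control-theoretic perspective on optimal high-order optimization, Math. Program. 195 (2022).

\bibitem{MM} O.L. Mangasarian, R.R. Meyer, Nonlinear perturbation of linear programs, SIAM J. Control Optim. 17 (1979).

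\bibitem{MST} R. Merchav, S. Sabach, M. Teboulle, Dynamic FISTA for convex composite bi-level optimization, arXiv:2407.21221 (2024).

\bibitem{Nes} Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.

\bibitem{OC} B. O'Donoghue, E. Cand\`es, Adaptive restart for accelerated gradient schemes, Found. Comput. Math. 15 (2015).

\bibitem{Rob} S.M. Robinson, Some continuity properties of polyhedral multifunctions, Math. Programming Stud. 14 (1981).

\bibitem{RW} R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, 1998.

\bibitem{RA} V. Roulet, A. d'Aspremont, Sharpness, restart, and acceleration, SIAM J. Optim. 30 (2020).

\bibitem{Shehu} Y. Shehu, Strong hierarchical selection for inertial forward--backward at the critical Tikhonov exponent, arXiv:2611.40145 (2026).

\bibitem{Ball} Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm, arXiv:2612.10930 (2026).

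\bibitem{SBC} W. Su, S. Boyd, E.J. Cand\`es, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, J. Mach. Learn. Res. 17 (2016).

\bibitem{XZ} L. Xiao, T. Zhang, A proximal-gradient homotopy method for the sparse least-squares problem, SIAM J. Optim. 23 (2013).

\end{thebibliography}
\end{document}
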